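\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sa}{\mathbf{s}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{\bf Objective Bayesian analysis for non-Gaussian spatial regression: the exact reference posterior is proper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reference priors are a standard default in Gaussian geostatistics because they give proper posteriors where other default priors do not. The random fields used for heavy-tailed or skewed data usually have no explicit likelihood or Fisher information, and the Gaussian proofs do not apply to them. We show that the exact reference posterior is nevertheless proper, for almost every data set, when the errors are sums of regular pointwise transformations of Gaussian fields. This covers Student-t fields with spatially varying mixing, as well as Gaussian-log-Gaussian, Gaussian-copula Student-t, skew-t and Tukey fields. Scales, ranges, shape parameters and a possibly heavy-tailed nugget may all be unknown. Apart from identifiability, nothing is required of the sites, the covariates or the sample size. We also give a criterion for the prior to define Bayes factors, and show that the failure of the independence Jeffreys prior extends from the Gaussian model to all these transformations.
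\end{abstract}

\section{Introduction}

A Bayesian analysis of geostatistical data needs a prior for parameters, such as the range, that are hard to elicit. Improper defaults are dangerous here, since the likelihood need not vanish as the range grows. If the data have heavy tails, a prior is also needed for the degrees of freedom, and the likelihood does not vanish in the Gaussian limit either.

For Gaussian fields, Berger, De Oliveira and Sans\'o (2001) showed that several common priors give improper posteriors, whereas the reference prior based on exact marginalization gives a proper one. Their proof covers rough correlation functions, and Mur\'e (2021) settled the smooth isotropic case. Several ranges were treated, under further conditions, by Paulo (2005) and Gu, Wang and Berger (2018), and a nugget by Ren, Sun and He (2012) and Kazianka and Pilz (2012). All these arguments start from closed forms of the integrated likelihood and of the prior.

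For Student-t errors, Fonseca, Ferreira and Migon (2008) derived Jeffreys priors under independence. Ordo\~nez, Prates, Matos and Lachos (2020) posed the spatial problem. They studied an approximation to the reference prior for the multivariate Student-t model, in which one mixing variable rescales the whole field. One realization of that model does not identify the degrees of freedom (Genton and Zhang, 2012). The fields of Palacios and Steel (2006) and Bevilacqua et al.\ (2021) avoid this defect by letting the mixing variable change over space, at the price of an intractable likelihood. For trans-Gaussian kriging, Mur\'e (2018) carried out a Gaussian objective analysis conditionally on the transformation. For hierarchical models, Fonseca, Migon and Mirandola (2019) bounded the Jeffreys prior by that of the latent variables. This bound cannot settle the spatial problem, because it is not integrable in the range (see Theorem~\ref{t:other}).

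We know of no propriety theorem for the exact reference prior of these non-Gaussian fields. We prove one for a class that contains them, together with the Gaussian models of Berger et al.\ (2001) and Mur\'e (2021). The proof computes neither the prior nor the likelihood. It attaches to each parameter value a number $c\ge1$ that measures degeneracy. The prior mass of $\{c\le T\}$ grows at most like a power of $\log T$, while the probability of nondegenerate data decays like a power of $c$.

Section~\ref{s:model} describes the model and the correlation families. Section~\ref{s:ref} constructs the prior and proves the main result, Theorem~\ref{t:main}. Section~\ref{s:ms} treats model selection, Section~\ref{s:other} examines other default priors, and Section~\ref{s:disc} discusses the scope of the results. Auxiliary results are proved in the Appendix.

\section{The Non-Gaussian Spatial Regression Model}\label{s:model}

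Let $\sa_1,\dots,\sa_n\in\RR^d$ be distinct sites, and let $X$ be an $n\times p$ matrix of rank $p<n$ with rows $\mathbf x_i^\top$; we allow $p=0$. The model is
\begin{equation}\label{model}
Y(\sa_i)=\mathbf x_i^\top\beta+\sum_{l=1}^r\sigma_lF_l\{Z_l(\sa_i);\tau\},\qquad i=1,\dots,n.
\end{equation}
The latent fields $Z_l$ are independent and take values in $\RR^{k_l}$. The coordinates of $Z_l$ are independent Gaussian fields with mean zero, variance one and correlation matrix $R_l(\phi)$ at the sites. A component with $R_l=I$ is a nugget, which need not be Gaussian.

The correlation parameter $\phi$ ranges over an open set $\Theta$, and the shape parameter $\tau$ over a bounded open set $\mathcal T$. Each may be a vector or be absent. We write
\[
\theta=(\log\sigma_1,\dots,\log\sigma_r,\phi,\tau)\in\Omega=\RR^r\times\Theta\times\mathcal T,\qquad D=\dim\Omega .
\]
The letters $C,a,\varepsilon$ denote positive constants that may change from line to line. They depend on the model and the design, but never on $\theta$. For symmetric matrices, $A\asymp B$ means $B/C\preceq A\preceq CB$, and $\circ$ is the entrywise product.

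For each transformation $F=F_l$ on $\RR^k$ we assume that there is a nonzero polynomial $q$, whose zeros contain the singularities of $F$, with the following properties. Put $O=\{q\ne0\}$ and $h(z)=|z|^2+\log\{1+q(z)^{-2}\}$, and let $\nabla$ act on $z$.
\begin{itemize}
\item[(F1)] $F$ is smooth on $O\times\mathcal T$, and $|\nabla^jF|+|\nabla F|^{-1}\le C_je^{C_jh}$ for each $j\ge0$, uniformly in $\tau$.
\item[(F2)] There are smooth maps $u_0,u_1,\ldots:\RR^k\times\mathcal T\to\RR^k$ with $u_0\cdot\nabla F=F$ and $u_j\cdot\nabla F=\partial F/\partial\tau_j$ on $O$. Each $u_j$, each of its $z$-derivatives, and $u_j\cdot\nabla q/q$ has a bound $Ce^{C|z|}$, uniformly in $\tau$.
\end{itemize}
Condition (F2) says that a change of scale or shape can be imitated by moving the latent variables. No moments of $Y$ are required. For the correlation matrices $R=R_l$ we assume:
\begin{itemize}
\item[(R1)] $R(\phi)$ is positive definite and $C^1$, and the maps $R_l$ on $\Theta$ are definable in one o-minimal expansion of the real field.
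\item[(R2)] $R(\phi)\asymp\sum_jw_j(\phi)b_jb_j^\top$ for finitely many fixed vectors $b_j$ and some weights $w_j(\phi)\ge0$.
\item[(R3)] $R\circ R+\one\one^\top\preceq CR$.
\end{itemize}
Definability is preserved by algebraic operations and composition. The only other property we use is that the fibers of a definable map have a uniformly bounded number of connected components (van den Dries, 1998, Chapter~3).

\begin{table}[htbp]
\centering\small
\caption{Transformations covered. Here $\Phi$, $\mathsf T_\nu$ and $\mathsf G_\nu$ are the standard normal, Student-t and Gamma$(\nu/2,\nu/2)$ distribution functions, $z'\in\RR^\nu$, and $\nu_0,\tau_0>0$ are arbitrary.}\label{tab}
\begin{tabular}{lll}
\hline
Field & $F$ & Shape\\
\hline
Gaussian & $z$ & none\\
Gamma-mixture Student-t & $z_0/\{\mathsf G_\nu^{-1}(\Phi(z_1))\}^{1/2}$ & $\nu\in(\nu_0,\infty)$\\
Gaussian-copula Student-t & $\mathsf T_\nu^{-1}(\Phi(z))$ & $\nu\in(\nu_0,\infty)$\\
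t process (Bevilacqua et al., 2021) & $\sqrt\nu\,z_0/|z'|$ & integer $\nu$, known\\
Skew-t process (same paper) & $\sqrt\nu\,(z_0+\tau|z_1|)/|z'|$ & $1/\tau_0<|\tau|<\tau_0$, $\nu$ known\\
Gaussian-log-Gaussian & $z_0e^{\tau z_1}$ & $0<\tau<\tau_0$\\
Tukey (Xu and Genton, 2017) & $\tau_1^{-1}(e^{\tau_1z}-1)e^{\tau_2z^2/2}$ & $|\tau_1|<\tau_0$, $0<\tau_2<\tau_0$\\
\hline
\end{tabular}
\end{table}

\begin{proposition}\label{p:ex}
The transformations in Table~\ref{tab} satisfy (F1) and (F2), with $\tau\propto\nu^{-1/2}$ when $\nu$ is unknown. Conditions (R1)--(R3) hold for $R=I$ and for the isotropic spherical family with $d\le3$. They also hold for the following functions of $t=\{\sum_j(s_j-s_j')^2/\phi_j^2\}^{1/2}$, where the ranges $\phi_j\in(0,\infty)$ are either equal or free:
\begin{itemize}
\item the Mat\'ern family, with any known smoothness $\kappa>0$;
\item the power exponential family $\exp(-t^\kappa)$ and the Cauchy family $(1+t^\kappa)^{-\kappa'}$, with $0<\kappa\le2$ and $\kappa'>0$ known or unknown.
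\end{itemize}
If they hold for $R$, they hold for $(1-\omega)R+\omega I$ with unknown $\omega\in(0,1)$.
\end{proposition}

The proof is in Appendix~\ref{a:ex}.

\section{The Reference Prior}\label{s:ref}

As in Berger et al.\ (2001), we give $\beta$ a flat prior, integrate it out, and apply Jeffreys' rule to the integrated likelihood. No approximation is made.

\subsection{Prior density for $(\beta,\theta)$}

Let the columns of the $n\times(n-p)$ matrix $W$ be an orthonormal basis of the orthogonal complement of the columns of $X$. The law of $G=W^\top Y$ depends on $\theta$ only.

\begin{proposition}\label{p:score}
The vector $G$ has a density $p_\theta$, and
\[
L_1(\theta\mid y):=\int L(\beta,\theta\mid y)\,d\beta=|X^\top X|^{-1/2}p_\theta(W^\top y).
\]
There is a function $S_\theta$ of the latent variables, with finite moments, such that for every $g\in C_c^\infty$ the map $\theta\mapsto\EE_\theta g(G)$ is $C^1$ and
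\begin{equation}\label{score}
\nabla_\theta\,\EE_\theta g(G)=\EE_\theta\{g(G)S_\theta\}.
\end{equation}
Integrated along a segment in $\Omega$, this identity holds for all bounded Borel $g$.
\end{proposition}

See Appendix~\ref{a:score} for the proof and a formula for $S_\theta$. By \eqref{score}, $\EE(S_\theta\mid G)$ is the score $\nabla_\theta p_\theta/p_\theta$, with the derivative taken in the weak sense. Let $\mathcal I(\theta)$ be its covariance matrix. The exact reference prior is
\begin{equation}\label{prior}
\pi(\beta,\theta)=\pi(\theta)=|\mathcal I(\theta)|^{1/2}.
\end{equation}
As a measure it does not depend on how $\theta$ is parametrized, so one may use $\nu$ or $\tau$.

\subsection{Propriety of the posterior}

Let $\lambda_{\max}^2$ and $\lambda_{\min}^2$ be the extreme eigenvalues of
\[
\Sigma(\theta)=\sum_l\sigma_l^2W^\top R_l(\phi)W,\qquad\text{and put}\qquad c(\theta)=\max(\lambda_{\max},1/\lambda_{\min})\ge1.
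\]
The matrix $\Sigma$ would be the covariance of $G$ if the errors were Gaussian. The next two lemmas show that it also controls the likelihood and the prior of model \eqref{model}.

\begin{lemma}\label{l:lik}
There is a finite set $\mathcal E$ of unit vectors such that, for all $\theta$ and $t>0$, each of the following events has probability at most $Ct^{-a}$:
\[
\text{(a) }|G|\ge t\lambda_{\max};\qquad
\text{(b) }|G|\le\lambda_{\max}/t;\qquad
\text{(c) }\min_{\ee\in\mathcal E}|\ee^\top G|\ge t\lambda_{\min}.
\]
\end{lemma}

\begin{lemma}\label{l:vol}
For every $T\ge2$, $\displaystyle\int_{\{c(\theta)\le T\}}\pi(\theta)\,d\theta\le C(\log T)^D$.
\end{lemma}

These are proved in Appendices~\ref{a:std}--\ref{a:vol}.

\begin{theorem}\label{t:main}
Consider model \eqref{model} under (F1), (F2) and (R1)--(R3); in particular, take any transformations and correlation families from Proposition~\ref{p:ex}. For every design and every $X$,
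\[
m(y)=\iint L(\beta,\theta\mid y)\,\pi(\beta,\theta)\,d\beta\,d\theta<\infty\quad\text{for Lebesgue-almost every }y\in\RR^n.
\]
Suppose also that the law of $G$ identifies $\theta$ on some nonempty open set, and that $F_1(\cdot\,;\tau)$ maps $O_1$ onto $\RR$, as every entry of Table~\ref{tab} does. Then $m(y)>0$ almost everywhere. Hence the reference posterior is proper with probability one, whatever the true parameter.
\end{theorem}

\textit{Proof:} Let $K_N=\{x\in\RR^{n-p}:|x|\le N,\ \min_{\ee\in\mathcal E}|\ee^\top x|\ge1/N\}$. Apply Lemma~\ref{l:lik} with $t=c/N$, using (b) if $c=\lambda_{\max}$ and (c) otherwise. This gives $\PP_\theta(G\in K_N)\le CN^ac(\theta)^{-a}$. Splitting $\Omega$ into the sets $\{2^j\le c<2^{j+1}\}$ and using Lemma~\ref{l:vol}, we obtain
\[
\int_{K_N}\int_\Omega p_\theta(x)\pi(\theta)\,d\theta\,dx
=\int_\Omega\PP_\theta(G\in K_N)\pi(\theta)\,d\theta
\le CN^a\sum_{j\ge0}2^{-aj}(j+1)^D<\infty .
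\]
The sets $K_N$ exhaust the complement of finitely many hyperplanes, so $m(y)<\infty$ almost everywhere.

For positivity, note that by \eqref{score} the rank of $\mathcal I(\theta)$ is the dimension of the span of the gradients $\nabla_\theta\EE_\theta g(G)$, $g\in C_c^\infty$. We argue as in Rothenberg (1971). In the open set where $\theta$ is identified, take a point at which this rank has its largest value $D'$, and functions $g_1,\dots,g_{D'}$ whose gradients are independent there. Nearby, these gradients stay independent and span all the others. If $D'<D$, the implicit function theorem gives a curve along which the $\EE_\theta g_j(G)$, and hence all $\EE_\theta g(G)$, are constant. This contradicts identifiability, so $\pi>0$ on an open set. Finally, away from the zeros of the $q_l$, the map from the latent variables to $G$ is a surjective submersion. Thus $p_\theta>0$ almost everywhere, and Fubini's theorem finishes the proof. \qed

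\medskip
Identifiability serves only to exclude $\pi\equiv0$, as it must in the Gaussian case. For example, it holds for the gamma-mixture Student-t field with $X=\one$, one unknown range, and sites that are not all equidistant. Indeed, $\nu$ is the supremum of the orders of the finite moments of $Y(\sa_1)-Y(\sa_2)$. For $\nu>2$, the Hermite expansion shows that the covariance is strictly increasing in the latent correlation on $[0,1]$. So the ratio of the variograms at two different distances tends to one as $\phi\to0$ and differs from one for large $\phi$. This ratio therefore determines $\phi$ on some open set, and the variogram then determines $\sigma$.

\section{Model selection}\label{s:ms}

Let $r=1$ and $n-p\ge2$. Since $\sigma$ is a scale parameter, the prior is $\pi(\phi,\tau)\,d\beta\,(d\sigma/\sigma)\,d\phi\,d\tau$. Models with the same $X$ share the invariant factor $d\beta\,d\sigma/\sigma$. They can therefore be compared by Bayes factors whenever $\pi(\phi,\tau)$ can be normalized (Berger et al., 2001). The following criterion does not involve $F$. Write $U=G/|G|$.

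\begin{theorem}\label{t:ms}
(a) If the condition number of $W^\top R(\phi)W$ is bounded on $\Theta$, then $\pi(\phi,\tau)$ is integrable.

(b) Let $\Theta=(0,\infty)$ and let $\tau$ be known. If $\pi(\phi)$ is integrable near infinity, then as $\phi\to\infty$ the law of $U$ converges in total variation and the condition number stays bounded.
\end{theorem}

\textit{Proof:} (a) The function $c$ is bounded on $\{1\le\lambda_{\max}\le e\}$, and every section of this set in the coordinate $\log\sigma$ has length one. Apply Lemma~\ref{l:vol}.

(b) Index the two scores and $\mathcal I$ by $1$ for $\log\sigma$ and $2$ for $\phi$. Differentiate $\EE\arctan\log(|G|/\lambda)$ in $\log\sigma$, use the Cauchy--Schwarz inequality, and then set $\lambda=\lambda_{\max}$. We get
\[
2\,\mathcal I_{11}^{1/2}\ge\EE\big[\{1+\log^2(|G|/\lambda_{\max})\}^{-1}\big]\ge1/C,
\]
by Lemma~\ref{l:lik}(a,b). The law of $U$ is free of $\sigma$, so the first score is orthogonal to all bounded functions of $U$. The part of the second score that is orthogonal to the first has variance $\pi(\phi)^2/\mathcal I_{11}$. Hence, for every Borel set $A$ and $\phi<\phi'$,
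\[
|\PP_{\phi'}(U\in A)-\PP_\phi(U\in A)|\le C\int_\phi^{\phi'}\pi .
\]
So the law of $U$ converges in total variation, and its limit has a density on the sphere. By Lemma~\ref{l:lik}(b,c), $\PP(\min_{\mathcal E}|\ee^\top U|\ge t^2\lambda_{\min}/\lambda_{\max})\le Ct^{-a}$. If $\lambda_{\min}/\lambda_{\max}\to0$ along a sequence, the limit would thus be carried by finitely many hyperplanes, a contradiction. \qed

\medskip
For the isotropic families of Proposition~\ref{p:ex}, $R(\phi)\to I$ as $\phi\to0$. So, with one unknown range and known shape, the reference prior for $\phi$ is integrable for a non-Gaussian field if and only if it is integrable for the Gaussian field.

\section{Comparison with Other Default Priors}\label{s:other}

The independence Jeffreys prior is flat in $\beta$ and uses the information about $\theta$ when $\beta$ is known. It is therefore \eqref{prior} computed with $p=0$. Berger et al.\ (2001) showed that it can fail for Gaussian fields, and Ordo\~nez et al.\ (2020) asked about Jeffreys priors under Student-t errors. Changing the transformation does not repair it.

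\begin{theorem}\label{t:other}
Let $r=1$ and $n-p\ge2$, and let $\one$ be a column of $X$. Let the correlation be isotropic, with the range as its only unknown, and be spherical, power exponential with $\kappa<2$, or Mat\'ern with $\kappa<1$. Then the reference prior $\pi(\phi,\tau)$ is integrable.

If $\tau$ is known, every prior $\pi_0(\phi)\,d\beta\,(d\sigma/\sigma)\,d\phi$ with $\pi_0$ not integrable near infinity gives an improper posterior for almost every $y$. This includes $\pi_0=1$, $\pi_0=1/\phi$ and the independence Jeffreys prior.
\end{theorem}

\textit{Proof:} Let $d_{ij}=|\sa_i-\sa_j|$. As $\phi\to\infty$, $\phi^\alpha(1-R_{ij})\to\gamma d_{ij}^\alpha$ for some $\gamma>0$ and $0<\alpha<2$. The matrix $-(d_{ij}^\alpha)$ is positive definite on $\one^\perp$ (Schoenberg, 1937). Hence $\phi^\alpha W^\top RW$ has a positive definite limit $\Sigma_\infty$, and Theorem~\ref{t:ms}(a) applies.

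The increments $\phi^{\alpha/2}\{Z(\sa_i)-Z(\sa_1)\}$ have a Gaussian limit independent of $Z(\sa_1)$. By the delta method, $\phi^{\alpha/2}G/\sigma$ converges in law to $|\nabla F\{Z(\sa_1)\}|$ times an independent $N(0,\Sigma_\infty)$ vector. So the total variation limit in Theorem~\ref{t:ms}(b) is an angular Gaussian law, which has a positive density. It follows that $\int\PP_\phi(U\in A)\pi_0(\phi)\,d\phi=\infty$ for every $A$ of positive surface measure. Since $\int p_\theta(x)\,d\sigma/\sigma$ equals $|x|^{p-n}$ times the density of $U$ at $x/|x|$, the normalizing constant is infinite almost everywhere. Finally, $R\to\one\one^\top$, so Theorem~\ref{t:ms}(b) with $p=0$ shows that the independence Jeffreys prior is not integrable near infinity. \qed

\section{Discussion}\label{s:disc}

Propriety of the reference posterior does not depend on Gaussian errors or on closed forms. It holds for the usual heavy-tailed and skewed transformations of Gaussian fields, with rough or smooth correlations, one range per axis, and a nugget.

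Some condition on the transformations is necessary. Take independent observations $Y_i=\sigma_1\max(Z_i,0)+\sigma_2Z_i'$ with $Z_i,Z_i'$ independent standard normal, so that $\nabla F_1$ vanishes on a half-line. Let $g_j(y)=\exp(-y^2/\sigma_j^2)$ and $S=(Z_1^2-1,Z_1'^2-1)$. By dominated convergence, the matrix $(\EE\{g_i(Y_1)S_j\})$ tends to a nonsingular diagonal matrix as $\sigma_1/\sigma_2\to\infty$. By the Cauchy--Schwarz inequality, $\pi(\theta)$ is then bounded below for $1\le\sigma_2\le2$ and large $\sigma_1$. So is the likelihood, because all $Z_i$ are negative with probability $2^{-n}$. The posterior is therefore improper for every $y$, much as in the mixture models of Grazian and Robert (2018).

Our results have limits. They hold for almost every data set, and we do not describe the exceptional set. The shape parameter is bounded, which allows $\nu\to\infty$ but not $\nu\to0$. The Mat\'ern smoothness and the axes of anisotropy are known, and the latent coordinates within a component share one correlation function. We have not studied the numerical evaluation of \eqref{prior} or the coverage of credible sets.

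\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{p:ex}}\label{a:ex}

\textit{Explicit transformations.} The following choices work.
\begin{itemize}
\item Gaussian: $q=1$, $u_0=z$.
\item t process: $q=|z'|^2$, $u_0=(z_0,0)$.
\item Skew-t: $q=z_1|z'|^2$, $u_0=(z_0,z_1,0)$, $u_1=(0,z_1/\tau,0)$.
\item Gaussian-log-Gaussian: $q=1$, $u_0=(z_0,0)$, $u_1=(z_0z_1,0)$.
\end{itemize}
In the last three cases $\partial F/\partial z_0$ gives the lower bound on $|\nabla F|$. For the Tukey field take $q=1$ and put $\epsilon(z)=z\int_0^1e^{s\tau_1z}ds$. Then $F'=Qe^{\tau_2z^2/2}$, where $Q=e^{\tau_1z}+\tau_2z\epsilon\ge e^{\tau_1z}$. We take $u_0=\epsilon/Q$, $u_1=\partial_{\tau_1}\epsilon/Q$ and $u_2=z^2\epsilon/(2Q)$.

\textit{Unknown degrees of freedom.} Define $V$ by
\[
V(x)=\frac{e^{\tau x}-1-\tau x}{\tau^2},\ \ \nu=\frac2{\tau^2}\ \ \text{(mixture)};\qquad
V(x)=\frac{\log\cosh\tau x}{\tau^2},\ \ \nu=\frac1{\tau^2}\ \ \text{(copula)}.
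\]
Let $\varrho\propto e^{-V}$ be a density with distribution function $P$, and let $T=P^{-1}\circ\Phi$. A change of variables shows that $F=z_0e^{-\tau T(z_1)/2}$ for the mixture and $F=\sinh\{\tau T(z)\}/\tau$ for the copula. All the bounds below are uniform for $\tau$ in a bounded interval $(0,\tau_0)$.

We have $V=x^2\int_0^1(1-s)w(s\tau x)\,ds$, with $w=\exp$ or $w=\cosh^{-2}$. Thus $V$ is convex with minimum $V(0)=0$, $|x|\le C(1+V)$, and $\varrho(0)$ is bounded above and below. Every partial derivative of $V$ in $(x,\tau)$ is bounded by a polynomial in $V$; for the mixture, use $e^{\tau x}=1+\tau x+\tau^2V$.

Call a function of $z$ \emph{moderate} if it and each of its derivatives has a polynomial bound. The function $\varrho\circ P^{-1}$ has derivative $-V'\circ P^{-1}$, so it is concave on $(0,1)$. Hence $\varrho(T(z))\ge\varrho(0)\Phi(-|z|)$, which gives
\[
V(T)+|T|\le C(1+z^2),\qquad T'=\Phi'/\varrho(T)\le C(1+|z|).
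\]
Since $T''=T'\{V'(T)T'-z\}$, induction shows that $T$ is moderate.

If $g$ is moderate with Gaussian mean zero, put
\[
\mathcal Sg(z)=\frac1{\Phi'(z)}\int_z^\infty g\,d\Phi=-\frac1{\Phi'(z)}\int_{-\infty}^zg\,d\Phi .
\]
The two formulas give polynomial bounds on the two half-lines. As $(\mathcal Sg)'=z\mathcal Sg-g$, the function $\mathcal Sg$ is moderate. From $\varrho(T)=\int_T^\infty V'\varrho$, and by differentiating $\int_T^\infty\varrho=1-\Phi$ in $\tau$, we obtain
\[
1/T'=\mathcal S\{V'(T)\},\qquad\partial_\tau T/T'=\mathcal S\{(\partial_\tau\log\varrho)(T)\}.
\]
So $1/T'$ and $\partial_\tau T$ are moderate, and (F1) follows with $q=1$. For the mixture, (F2) holds with $u_0=(z_0,0)$ and $u_1=(-z_0(T+\tau\partial_\tau T)/2,0)$. For the copula, with $x=\tau T$, it holds with
\[
u_0=\frac T{T'}\,\frac{\tanh x}x,\qquad u_1=\frac1{T'}\Big(\partial_\tau T+T^2\,\frac{x-\tanh x}{x^2}\Big).
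\]

\textit{Conditions (R2) and (R3).} Take at most $n$ distinct real numbers $t_i$, write $\mathbf t^j=(t_i^j)_i$, and let $K_y=(e^{-y(t_i-t_{i'})^2})$. We claim that
\begin{equation}\label{flat}
K_y\asymp\sum_{j=0}^{n-1}\min(1,y)^j\,\mathbf t^j(\mathbf t^j)^\top\quad\text{uniformly in }y>0.
\end{equation}
This graded structure is familiar from flat limits of kernel matrices (Barthelm\'e and Usevich, 2021). For $y$ bounded below, both sides are comparable to $I$. For small $y$, write $x^\top K_yx=\EE|\sum_ix_i\exp(\mathrm i\sqrt{2y}\,Nt_i)|^2$ with $N$ standard normal, and expand the exponential to order $n-1$. By equivalence of norms on polynomials in $N$, the polynomial part has squared $L^2$ norm comparable to $\sum_{j<n}y^j(x^\top\mathbf t^j)^2$. This sum is at least $y^{n-1}|x|^2/C$, since the $\mathbf t^j$ span the space. The remainder has squared norm at most $Cy^n|x|^2$. This proves \eqref{flat}, which extends to repeated $t_i$ by repeating rows and columns.

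The Mat\'ern, power exponential and Cauchy functions are completely monotone in $t^2$. They can therefore be written as $\int_0^\infty e^{-xt^2}Q(dx)$ for a probability measure $Q$ on $(0,\infty)$ (Schoenberg, 1938). Let $K(x)$ be the matrix of $e^{-xt^2}$ at the sites. Entrywise products preserve the order between positive semidefinite matrices, so \eqref{flat} gives
\[
K(x)\asymp\sum_{\gamma\in\{0,\dots,n-1\}^d}w_\gamma(x)\,b_\gamma b_\gamma^\top,\qquad
w_\gamma(x)=\prod_j\min(1,x/\phi_j^2)^{\gamma_j},\quad b_\gamma=(\sa_i^\gamma)_i .
\]
Integrating against $Q$ gives (R2), with constants free of $Q$. It also gives positive definiteness, because the $b_\gamma$ span $\RR^n$. The term $\gamma=0$ gives $\one\one^\top\preceq CR$. Since $w_\gamma(x+x')\le2^{nd}\{w_\gamma(x)+w_\gamma(x')\}$, we also have
\[
R\circ R=\iint K(x+x')\,Q(dx)\,Q(dx')\preceq CR .
\]

For the spherical family, $R=I$ for small $\phi$, and $R=\one\one^\top-\frac3{2\phi}(d_{ij})+O(\phi^{-3})$ for large $\phi$. The matrix $R$ is continuous and positive definite, and $-(d_{ij})$ is positive definite on $\one^\perp$. Hence $R\asymp\one\one^\top+\min(1,1/\phi)I$, which implies (R2) and (R3). The claims about $I$ and $(1-\omega)R+\omega I$ follow from $R\circ I=I$ and $\one\one^\top\preceq nI$.

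\textit{Condition (R1).} Speissegger (1999) constructed an o-minimal expansion of the real field in which every $C^1$ solution, on an open interval, of $y'=\Lambda(x,y)$ is definable whenever $\Lambda$ is definable and $C^1$. It defines $\exp$ and $\log$. For fixed $\kappa$ it defines the Bessel function $\mathcal K_\kappa$, since $y=\mathcal K_\kappa'/\mathcal K_\kappa$ solves $y'=1+\kappa^2/x^2-y/x-y^2$, and $\mathcal K_\kappa'=y\mathcal K_\kappa$. The spherical function is piecewise polynomial. All these families are $C^1$ in their parameters. \qed

\subsection{Proof of Proposition~\ref{p:score}}\label{a:score}

Stack all the latent values into a vector $Z$, with covariance $\mathbf R(\phi)$. Away from the zeros of the $q_l$, which form a null set, $Z\mapsto Y$ is a submersion. So $Y$ and $G$ have densities, and the formula for $L_1$ is a linear change of variables.

For a vector field $\zeta$ put $\delta(\zeta)=Z^\top\mathbf R^{-1}\zeta-\dv\zeta$. This expression is invariant under linear changes of coordinates. It satisfies
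\begin{equation}\label{ibp}
\EE(\zeta\cdot\nabla g)=\EE\{g\,\delta(\zeta)\},\qquad\delta(\chi\zeta)=\chi\delta(\zeta)-\zeta\cdot\nabla\chi,
\end{equation}
where the first identity holds if $\zeta$ is $C^1$ with compact support and $g$ is $C^1$ near that support. Writing scores as conditional expectations of such divergences is a standard device of Malliavin calculus (Gobet, 2001).

Let $\tilde u_{lj}$ be the field that moves each $Z_l(\sa_i)$ with velocity $u_j\{Z_l(\sa_i);\tau\}$, where $u_j$ belongs to $F_l$, and that fixes the other components. Put $\tilde u_j=\sum_l\tilde u_{lj}$. By (F2), the derivatives of $G$ in $\log\sigma_l$ and in $\tau_j$ equal its derivatives along $\tilde u_{l0}$ and $\tilde u_j$. Define the corresponding entries of $S_\theta$ as $\delta(\tilde u_{l0})$ and $\delta(\tilde u_j)$. Let its entries for $\phi$ be the Gaussian score of $Z$. Then $|S_\theta|\le Ce^{C|Z|}$, locally uniformly in $\theta$.

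Fix a smooth $\psi:\RR\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $H_0=\sum_{l,i}h_l\{Z_l(\sa_i)\}$. The function $\chi=\psi(H_0-t)$ is smooth and has compact support in $\{H_0<\infty\}$. By \eqref{ibp}, each partial derivative of $\EE\{\chi g(G)\}$ equals $\EE\{g(G)(\chi S-\tilde u\cdot\nabla\chi)\}$. Here $S$ and $\tilde u$ are the corresponding entry and field, with $\tilde u=0$ for $\phi$. By (F2), $|\tilde u\cdot\nabla\chi|\le Ce^{C|Z|}1\{H_0>t\}$. So as $t\to\infty$ the expectations and their derivatives converge locally uniformly, which proves \eqref{score}. The integrated identity equates two finite signed measures on $C_c^\infty$, and hence holds for bounded Borel $g$. \qed

\subsection{Standardized coordinates}\label{a:std}

Fix a component and drop the index $l$. Given $\phi$, list the vectors of (R2) by decreasing weight, and keep each one that is independent of those before it. Relabel the resulting basis as $B=(b_1,\dots,b_n)$. Each discarded vector is a combination of kept vectors of at least the same weight. There are finitely many possible bases, so $R\asymp B\diag(w_j)B^\top$ with uniform constants.

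For each possible $B$ and every $\phi\in\Theta$, define
\[
\Delta_j=(B^{-1}RB^{-\top})_{jj}^{1/2},\qquad E=B\diag(\Delta_j),\qquad\Gamma=E^{-1}RE^{-\top}.
\]
These are definable $C^1$ functions of $\phi$, and $\Gamma$ is a correlation matrix. By the previous paragraph, the open sets $\{\Gamma\succ I/C\}$ cover $\Theta$ as $B$ varies, if $C$ is large. Choosing one basis per component, we cover $\Omega$ by finitely many open sets on which every $\Gamma_l\asymp I$. It suffices to prove Lemmas~\ref{l:lik} and~\ref{l:vol} on one such set, which we now fix.

Write the values of the $\iota$th coordinate of $Z_l$ at the sites as $E_l\xi_l^\iota$, so that $\xi_l^\iota\sim N(0,\Gamma_l)$. Stack these vectors into $\xi$. Then
\[
G=Lf(\xi),\qquad L=(\sigma_1W^\top E_1,\dots,\sigma_rW^\top E_r),\qquad f_l=E_l^{-1}\big(F_l\{Z_l(\sa_i);\tau\}\big)_{i\le n},
\]
where $L$ is now a matrix, and $LL^\top\asymp\Sigma$.

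Define fixed numbers $\gamma_{ijm}$ by $b_i\circ b_j=\sum_m\gamma_{ijm}b_m$. For each component consider the following \emph{monomials}:
\begin{center}
\begin{tabular}{ll}
(i) $\Delta_j$; & (ii) $1/\Delta_j$, if $(B^{-1}\one)_j\ne0$;\\
(iii) $\Delta_i\Delta_j/\Delta_m$, if $\gamma_{ijm}\ne0$; & (iv) $\sigma\Delta_j$, if $W^\top b_j\ne0$.
\end{tabular}
\end{center}
Those of type (i) are bounded because $R$ is. Those of type (ii) are bounded because $\one\one^\top\preceq CEE^\top$. For type (iii), $\Delta_i^2b_ib_i^\top\preceq CR$ and (R3) give
\[
\Delta_i^2\Delta_j^2(b_i\circ b_j)(b_i\circ b_j)^\top\preceq C\,R\circ R\preceq CEE^\top,
\]
so $\Delta_i\Delta_j|E^{-1}(b_i\circ b_j)|\le C$ and these too are bounded. Those of type (iv) are at most $Cc$, since the columns of $L$ are the vectors $\sigma\Delta_jW^\top b_j$.

Let $\eta\in\RR^{r+rn}$ collect all the $\log\sigma_l$ and $\log\Delta_{lj}$. The monomials are $\mu_\alpha=\exp(\alpha^\top\eta)$, for $\alpha$ in a fixed finite set $\mathcal A$. Put $H=|\xi|^2+H_0$. We regard $L,f,G,H$ as functions of free variables $(\eta,\tau,\xi)$, and evaluate them and their derivatives at the value of $\eta$ given by $\theta$. The symbols $\nabla$ and $\mathsf D$ denote derivatives in $\xi$, and $\partial_v$ is the derivative in $\eta$ in the direction $v$. We say that $v$ has \emph{level} $\mu>0$ if $\alpha^\top v=0$ whenever $\mu_\alpha>\mu$. Such a direction changes only monomials of size at most $\mu$.

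The next lemma says that nonlinear maps stay bounded in these coordinates, however close $R$ is to being singular. Bevilacqua and Araya (2026) use a related domination of the powers of a correlation function to study kriging.

\begin{lemma}\label{l:calc}
We have $\PP(H>t)\le Ce^{-at}$. On $\{H<\infty\}$ the following hold.
\begin{itemize}
\item[(a)] There is a smooth matrix $J(\xi)$ with $(\mathsf Df)J=I$ and $|f|+\|\mathsf Df\|+\|J\|+\|\mathsf DJ\|+|\nabla H|\le Ce^{CH}$.
\item[(b)] If the unit vector $v$ has level $\mu$, then $\|\partial_vL\|\le C\mu$ and $|\partial_vf|+\|\mathsf D\partial_vf\|+|\partial_vH|\le C\mu e^{CH}$.
\item[(c)] In the coordinates $\xi$, each field $\tilde u=\tilde u_{lj}$ satisfies $|\tilde u|+|\delta(\tilde u)|+|\tilde u\cdot\nabla H|\le Ce^{C|\xi|}$.
\end{itemize}
\end{lemma}

\textit{Proof:} Each $Z_l(\sa_i)$ is standard normal. For a polynomial $q$ of degree $j\ge1$ and standard normal $Z$, $\PP(|q(Z)|\le x)\le C_qx^{1/j}$ (Carbery and Wright, 2001). Together with $\Gamma_l\preceq nI$, this gives the tail bound for $H$.

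Fix a component. For $g:\RR^k\to\RR$ and $x\in\RR^n$, put
\[
M_g=E^{-1}\diag[g\{Z(\sa_i)\}]E,\qquad A(x)=E^{-1}\diag(Ex)E .
\]
Then $f=M_FE^{-1}\one$ and $\partial f/\partial\xi^\iota=M_{\partial_\iota F}$. Since $M_gM_{g'}=M_{gg'}$, we obtain a right inverse $J$ by stacking the matrices $M_g$ for $g=\partial_\iota F/|\nabla F|^2$.

The entries of $A(x)$ are $A(x)_{mj}=\sum_ix_i\gamma_{ijm}\Delta_i\Delta_j/\Delta_m$. The bounds on the monomials give
\[
\|A(x)\|\le C|x|,\qquad\|E\|+|E^{-1}\one|\le C .
\]
For $v$ as in (b), $|\partial_v\mu_\alpha|\le C\mu$ for every $\alpha$, so
\[
\|\partial_vA(x)\|\le C\mu|x|,\qquad\|\partial_vE\|+|\partial_v(E^{-1}\one)|+\|\partial_vL\|\le C\mu .
\]
Each derivative of $h$ has a bound $Ce^{Ch}$, and the bounds on $\nabla H$ and $\partial_vH$ follow.

Each matrix $A=A(x)$ has real eigenvalues $\lambda_1,\dots,\lambda_n$. Newton's interpolation formula writes $e^{\mathrm iA}$ as a sum over $j<n$ of the products $\prod_{i\le j}(A-\lambda_iI)$, multiplied by divided differences of $e^{\mathrm i\lambda}$ of modulus at most $1/j!$. Thus $\|e^{\mathrm iA}\|\le C(1+\|A\|)^{n-1}$. For $g\in C_c^\infty(\RR^k)$, Fourier inversion gives
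\[
M_g=\int\hat g(\omega)\exp\Big\{\mathrm iA\Big(\sum_\iota\omega_\iota\xi^\iota\Big)\Big\}\,d\omega .
\]
We differentiate at most twice, using $\partial e^{\mathrm iA}=\mathrm i\int_0^1e^{\mathrm isA}(\partial A)e^{\mathrm i(1-s)A}ds$. If $g$ is supported in $\{|z|\le\rho\}$, we obtain
\begin{equation}\label{fc}
\|M_g\|+\|\mathsf DM_g\|+\mu^{-1}\big(\|\partial_vM_g\|+\|\mathsf D\partial_vM_g\|\big)\le C(1+|\xi|)^N(1+\rho)^k\|g\|_{C^N},
\end{equation}
for an integer $N$ that depends only on $n$ and $k$.

At a point where $H=t$, multiply $F$ and $\partial_\iota F/|\nabla F|^2$ by $\psi(h-t-1)$. This changes nothing near the values $Z(\sa_i)$. By (F1), the products are smooth, are supported in $\{|z|^2\le t+2\}$, and have $C^N$ norm at most $Ce^{Ct}$. So \eqref{fc} proves (a) and (b).

For (c), the blocks of $\tilde u$ are $M_gE^{-1}\one$, where $g$ is a coordinate of $u_j$. Since $|Z(\sa_i)|\le C|\xi|$, we may cut $g$ off at radius $C(1+|\xi|)$. Then \eqref{fc} and (F2) bound $|\tilde u|$. The remaining bounds follow from $\Gamma\asymp I$, from $\dv\tilde u=\sum_i(\dv u_j)\{Z(\sa_i)\}$, and from $|u_j\cdot\nabla h|\le Ce^{C|z|}$. \qed

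\medskip
From now on $\chi=\psi(H-t)$, with $t\ge0$ to be chosen.

\subsection{Proof of Lemma~\ref{l:lik}}\label{a:lik}

Lemma~\ref{l:calc} gives $\PP(|f|\ge x)\le Cx^{-a}$. Since $|G|\le C\lambda_{\max}|f|$, part (a) follows.

For (c), let $\mathcal E$ contain one unit normal to each proper subspace spanned by a subset, possibly empty, of the fixed vectors $W^\top b_{lj}$. Because $LL^\top\asymp\Sigma$, the columns of $L$ with $\sigma_l\Delta_{lj}>C\lambda_{\min}$ cannot span $\RR^{n-p}$ when $C$ is large. So some $\ee\in\mathcal E$ is orthogonal to all of them. Then $|\ee^\top G|\le C\lambda_{\min}|f|$, which gives (c).

For (b), let $w$ be a leading unit right singular vector of $L$, so that $|G|\ge\lambda_{\max}|w^\top f|/C$. The derivative of $w^\top f$ along $Jw$ equals one. By \eqref{ibp} and Lemma~\ref{l:calc}(a), for $0<x<1$,
\[
\EE\,\frac{\chi}{1+(w^\top f/x)^2}=x\,\EE\{\arctan(w^\top f/x)\,\delta(\chi Jw)\}\le Cxe^{Ct}.
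\]
Hence $\PP(|w^\top f|\le x)\le Ce^{-at}+Cxe^{Ct}$. Taking $t$ to be a small multiple of $\log(1/x)$ proves (b). \qed

\subsection{Proof of Lemma~\ref{l:vol}}\label{a:vol}

\textit{Step 1: splitting the score.} For $v=(v_l,v_{lj})\in\RR^{r+rn}$, let $\zeta_v$ be the sum of $\sum_lv_l\tilde u_{l0}$ and the linear field with blocks $\diag(v_{l1},\dots,v_{ln})\xi_l^\iota$. By (F2),
\begin{equation}\label{flow}
\partial_vG=(\mathsf DG)\zeta_v .
\end{equation}
Define the seminorm $\mathcal N(v)=\|\EE\{\delta(\zeta_v)\mid G\}\|_{L^2}$. By Lemma~\ref{l:calc}(c), $|\delta(\zeta_v)|\le C|v|e^{C|\xi|}$, so $\mathcal N(v)\le C|v|$.

A tangent vector $\dot\theta$ induces velocities $\dot\tau$, $\dot\eta$ and $\dot\Gamma$, where $\Gamma$ is now the covariance of the whole vector $\xi$. Differentiating the Gaussian density of $Z$, with $R_l=E_l\Gamma_lE_l^\top$, gives
\[
\dot\theta^\top S_\theta=\tfrac12\big(\xi^\top\Gamma^{-1}\dot\Gamma\Gamma^{-1}\xi-\operatorname{tr}\Gamma^{-1}\dot\Gamma\big)+\sum_{j\ge1}\dot\tau_j\,\delta(\tilde u_j)+\delta(\zeta_{\dot\eta}).
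\]
Therefore
\begin{equation}\label{split}
(\dot\theta^\top\mathcal I\dot\theta)^{1/2}\le C\|\dot\Gamma\|+C|\dot\tau|+\mathcal N(\dot\eta).
\end{equation}

\textit{Step 2: directions of low level carry little information.} We claim that
\begin{equation}\label{key}
\mathcal N(v)\le C|v|\min(1,c\mu)^\varepsilon\quad\text{if $v$ has level }\mu .
\end{equation}
We may assume that $|v|=1$ and $c\mu<1$. Let $L^+=L^\top(LL^\top)^{-1}$, so that $\|L^+\|\le Cc$ and $\|L^+L\|\le1$. On $\{H<\infty\}$ define
\[
\zeta'=JL^+\partial_vG=J\{L^+(\partial_vL)f+L^+L\,\partial_vf\}.
\]
By Lemma~\ref{l:calc}(a,b), $|\zeta'|+\|\mathsf D\zeta'\|\le Cc\mu e^{CH}$. Hence $|\delta(\chi\zeta')|\le Cc\mu e^{Ct}$.

Also $(\mathsf DG)\zeta'=LL^+\partial_vG=\partial_vG$. By \eqref{flow}, the derivative of $G$ along the compactly supported field $\chi(\zeta_v-\zeta')$ is zero. So \eqref{ibp} gives $\EE[\delta\{\chi(\zeta_v-\zeta')\}\mid G]=0$, that is,
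\[
\EE\{\delta(\zeta_v)\mid G\}=\EE\{\delta(\chi\zeta')+(1-\chi)\delta(\zeta_v)+\zeta_v\cdot\nabla\chi\mid G\}.
\]
The linear part of $\zeta_v$ changes $H_0$ at the rate $\partial_vH$, and changes $|\xi|^2$ at a rate of size at most $2|\xi|^2$. By Lemma~\ref{l:calc}(b,c),
\[
|(1-\chi)\delta(\zeta_v)|+|\zeta_v\cdot\nabla\chi|\le Ce^{C|\xi|}1\{H>t\}+C\mu e^{Ct}.
\]
The Cauchy--Schwarz inequality and the tail bound for $H$ now give $\mathcal N(v)\le Ce^{-at}+Cc\mu e^{Ct}$. Taking $t$ to be a small multiple of $\log\{1/(c\mu)\}$ proves \eqref{key}.

\textit{Step 3: general directions.} List $\mathcal A$ by decreasing $\mu_\alpha$ and keep each vector that is independent of those before it. This gives a basis $\alpha_1,\alpha_2,\dots$ of the span of $\mathcal A$. Let $v^1,v^2,\dots$ be the dual basis in that span. Its norms are bounded, since there are finitely many possible lists.

Every $\alpha$ with $\mu_\alpha>\mu_{\alpha_i}$ is a combination of $\alpha_1,\dots,\alpha_{i-1}$, so $v^i$ has level $\mu_{\alpha_i}$. For any $v$, the vector $v-\sum_i(\alpha_i^\top v)v^i$ is orthogonal to $\mathcal A$. It has every positive level, so its seminorm is zero. By \eqref{key},
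\begin{equation}\label{gen}
\mathcal N(v)\le C\sum_{\alpha\in\mathcal A}\min(1,c\mu_\alpha)^\varepsilon\,|\alpha^\top v| .
\end{equation}

\textit{Step 4: the volume.} Let $\Psi_T(\theta)$ be the vector formed by the entries of $\Gamma$, the entries of $\tau$, and the numbers $\log\{1+(T\mu_\alpha)^\varepsilon\}$, $\alpha\in\mathcal A$. The derivative of this last number along $\dot\theta$ has absolute value at least $\frac\varepsilon2\min(1,T\mu_\alpha)^\varepsilon|\alpha^\top\dot\eta|$. On $\{c\le T\}$, \eqref{split} and \eqref{gen} thus give $\mathcal I\preceq C(\partial_\theta\Psi_T)^\top\partial_\theta\Psi_T$, with $C$ free of $T$. By the Cauchy--Binet formula,
\[
\pi(\theta)\le C\sum_{\mathcal J}|\det\partial_\theta\Psi_{T,\mathcal J}|\quad\text{on }\{c\le T\},
\]
where $\mathcal J$ runs over the choices of $D$ coordinates of $\Psi_T$.

A fiber of $\Psi_{T,\mathcal J}$ is obtained by fixing the corresponding entries of $(\Gamma,\tau,(\mu_\alpha))$. This is a definable function of $(\sigma,\phi,\tau)$, with $\tau$ unrestricted, and it does not involve $T$. Its fibers therefore have at most $C$ connected components. A point with nonzero Jacobian is isolated in its fiber, so each value of $\Psi_{T,\mathcal J}$ is taken at no more than $C$ such points.

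Finally, $\mu_\alpha\le CT$ on $\{c\le T\}$, and $\Gamma$ and $\tau$ are bounded. So $\Psi_{T,\mathcal J}$ maps $\{c\le T\}$ into a cube of side $C\log T$. The area formula gives
\[
\int_{\{c\le T\}}|\det\partial_\theta\Psi_{T,\mathcal J}|\,d\theta\le C(\log T)^D .
\]
Summing over $\mathcal J$, and over the finitely many open sets of Appendix~\ref{a:std}, completes the proof. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Barthelm\'e, S. and Usevich, K. (2021). Spectral properties of kernel matrices in the flat limit. \textit{SIAM J. Matrix Anal. Appl.} 42, 17--57.
\item Berger, J. O., De Oliveira, V. and Sans\'o, B. (2001). Objective Bayesian analysis of spatially correlated data. \textit{J. Amer. Statist. Assoc.} 96, 1361--1374.
\item Bevilacqua, M. and Araya, H. (2026). Kriging beyond Gaussianity: fixed-domain asymptotic optimality. arXiv:2610.24115.
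\item Bevilacqua, M., Caama\~no-Carrillo, C., Arellano-Valle, R. B. and Morales-O\~nate, V. (2021). Non-Gaussian geostatistical modeling using (skew) t processes. \textit{Scand. J. Statist.} 48, 212--245.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\RR^n$. \textit{Math. Res. Lett.} 8, 233--248.
\item Fonseca, T. C. O., Ferreira, M. A. R. and Migon, H. S. (2008). Objective Bayesian analysis for the Student-t regression model. \textit{Biometrika} 95, 325--333.
\item Fonseca, T. C. O., Migon, H. S. and Mirandola, H. (2019). Reference Bayesian analysis for hierarchical models. arXiv:1904.11609.
\item Genton, M. G. and Zhang, H. (2012). Identifiability problems in some non-Gaussian spatial random fields. \textit{Chilean J. Statist.} 3, 171--179.
\item Gobet, E. (2001). Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. \textit{Bernoulli} 7, 899--912.
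\item Grazian, C. and Robert, C. P. (2018). Jeffreys priors for mixture estimation: properties and alternatives. \textit{Comput. Statist. Data Anal.} 121, 149--163.
\item Gu, M., Wang, X. and Berger, J. O. (2018). Robust Gaussian stochastic process emulation. \textit{Ann. Statist.} 46, 3038--3066.
\item Kazianka, H. and Pilz, J. (2012). Objective Bayesian analysis of spatial data with uncertain nugget and range parameters. \textit{Canad. J. Statist.} 40, 304--327.
\item Mur\'e, J. (2018). Trans-Gaussian kriging in a Bayesian framework: a case study. arXiv:1805.09038.
\item Mur\'e, J. (2021). Propriety of the reference posterior distribution in Gaussian process modeling. \textit{Ann. Statist.} 49, 2356--2377.
\item Ordo\~nez, J. A., Prates, M. O., Matos, L. A. and Lachos, V. H. (2020). Objective Bayesian analysis for spatial Student-t regression models. arXiv:2004.04341.
\item Palacios, M. B. and Steel, M. F. J. (2006). Non-Gaussian Bayesian geostatistical modeling. \textit{J. Amer. Statist. Assoc.} 101, 604--618.
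\item Paulo, R. (2005). Default priors for Gaussian processes. \textit{Ann. Statist.} 33, 556--582.
\item Ren, C., Sun, D. and He, C. (2012). Objective Bayesian analysis for a spatial model with nugget effects. \textit{J. Statist. Plann. Inference} 142, 1933--1946.
\item Rothenberg, T. J. (1971). Identification in parametric models. \textit{Econometrica} 39, 577--591.
\item Schoenberg, I. J. (1937). On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space. \textit{Ann. of Math.} 38, 787--793.
\item Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. \textit{Ann. of Math.} 39, 811--841.
\item Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. \textit{J. Reine Angew. Math.} 508, 189--211.
\item van den Dries, L. (1998). \textit{Tame Topology and O-minimal Structures}. Cambridge University Press.
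\item Xu, G. and Genton, M. G. (2017). Tukey $g$-and-$h$ random fields. \textit{J. Amer. Statist. Assoc.} 112, 1236--1249.
\end{list}

\end{document}
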